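# Parametric Linear and Quadratic Optimization by Cramer's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weispfenning showed that the minimization of a quadratic function, convex or not, under $s$ linear constraints in $n$ real variables can be solved for all values of parameters in the coefficients by a list of at most $(s+1)^n$ test points. These are quotients, read with the convention $a/0=0$. We give a short proof with no induction on the variables and no case distinction on signs. All test points come from one determinant formula, and the essential step is that a rational function growing no faster than $\sqrt t$ has a finite limit. For polynomial coefficients, the factor $2^{n+1}$ in the known degree bound drops to $4n-1$. The proof also yields the Frank–Wolfe theorem.

## 1 Introduction

The oldest general method for linear inequalities with parameters in the absolute terms is Fourier–Motzkin elimination, whose output can be doubly exponential in the number of variables. In 1994 Weispfenning gave a singly exponential method, which also admits non-convex quadratic objective functions and parameters in all coefficients (see [Weispfenning]). Following [Loos & Weispfenning], he substitutes finitely many test terms for one variable and repeats this along a tree. A closely related procedure for linear constraints is studied in [Promies et al.].

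A single elimination step is elementary. The full result, however, is assembled from four versions of this step, formal substitution of $\pm\infty$, and invariants of the tree traversal. Degrees have to be followed through $n$ nested substitutions.

A second known approach enumerates sets of active constraints and solves the Lagrange equations for each. Its difficulty is that these equations may be singular. In [Vavasis] one selects a minimum point at which they are not, but such a point need not exist if the polyhedron contains a line. The parametric versions in [Del Pia, Proposition 9] and [Lee, Li & Pham, Claim 3.2] concern a constant constraint matrix and a constant Hessian. The former uses a generalized inverse and a projection of polyhedra, the latter a piecewise affine selection theorem. Both obtain a minimum point from the theorem of [Frank & Wolfe]: a quadratic function that is bounded below on a non-empty polyhedron attains its infimum there (see also [Blum & Oettli]).

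Our aim is a proof of Weispfenning's theorem that needs none of these tools. We replace the objective function $q$ by

$$f_t(x)=\tfrac12|x|^2+t\,q(x).$$

For independent constraints the Lagrange equations of $f_t$ are non-singular at $t=0$, hence for all but finitely many $t$. So along a sequence $t\to\infty$, minimum points of $f_t$ are given by one rational function of $t$. If $q$ is bounded below on the polyhedron, they have norm $O(\sqrt t)$. Therefore they converge, and the limit is a quotient of two coefficients of determinants. These quotients are our test points.

The ingredients have a long history. Adding a squared norm is the regularization of [Tikhonov]; for linear programs see [Mangasarian & Meyer] and [González-Sanz & Nutz]. Lemma 3.1 is the usual Lagrange argument, as in [Del Pia, Lemma 10]. Rational functions of a large parameter are used in [Jeroslow], and coefficients of a characteristic polynomial serve to solve singular systems in [Decell]. What we add is the growth argument that joins these ideas. We know of no earlier use of it for this purpose.

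The material is arranged in five further sections.

- Section 2 states the theorem and compares it with the original formulation.
- Section 3 proves it for quadratic objective functions and arbitrary parametric coefficients.
- Section 4 derives the sharper assertions for linear problems with additive parameters.
- Section 5 discusses complexity. It includes two side results of Weispfenning, a lower bound and a smaller count for pure feasibility, for which we follow his arguments.
- Section 6 contains two examples.

## 2 Parametric problems and their solution

Let $s,n\ge1$ and $S=\{1,\dots,s\}$. We want to minimize

$$q(x)=\tfrac12x^{T}Hx+c^{T}x+c_0\qquad\text{on}\qquad \Pi=\{x\in\mathbf R^n\mid Ax\ge b\}.$$

Here $H$ is symmetric and $A$ has rows $a_i$ $(i\in S)$. All entries of $A,b,H,c,c_0$ are polynomials over $\mathbf Q$ of degree $\le D$ in the **parameters** $\underline u=(u_1,\dots,u_m)$. The problem is **weakly parametric** if only $b$ and $c_0$ depend on $\underline u$, and **linear** if $H=0$.

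As in [Weispfenning], a quotient whose denominator vanishes has the value $0$. A **triplet** $(C,T,\mathrm{val})$ consists of an $n$-tuple $T$ of quotients of polynomials in $\underline u$, the system $C$ of inequalities $AT\ge b$, and the expression $\mathrm{val}=q(T)$. Degree bounds refer to all numerators and denominators.

**Theorem 2.1 (Parametric optimization)** *One can compute a list of at most $(s+1)^n$ triplets with the following properties.*

(i) *For every real value of $\underline u$, $\Pi\ne\emptyset$ iff some $C$ in the list holds.*

(ii) *For every real value of $\underline u$ such that $\Pi\neq\emptyset$ and $q$ is bounded below on $\Pi$, the function $q$ has a minimum on $\Pi$. It is the least value of* val *among the triplets whose $C$ holds, and it is attained at the corresponding $T$.*

(iii) *The degrees of $T$, $C$,* val *are at most $(2n-1)D$, $2nD$, $(4n-1)D$, respectively. For weakly parametric problems only polynomials occur, of degrees at most $D$, $D$, $2D$.*

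(iv) *For weakly parametric linear problems, $s^n$ triplets of degree $\le D$ suffice. Moreover, $q$ is then bounded below on $\Pi$ either for all $\underline u$ with $\Pi\ne\emptyset$ or for none, and one can decide which.*

This is the result that [Weispfenning] formulates through the specifications and output bounds of LINOPT, LINOPTPAR, QUADOPT and QUADOPTPAR. There are four differences.

- For quadratic $q$, the original form of (ii) assumes that the minimum is attained.
- The original degree bound for $C$ and val is $2^{n+1}D$, which is at least $(4n-1)D$.
- The original $T$ is a triangular system that still requires back-substitution and may contain $\pm\infty$. Ours is the point itself, so the degree bounds for the separate rows of that system have no counterpart here.
- The specification of QUADOPT gives degree $D$ for val. This must read $2D$; see Example 2.

## 3 Quadratic optimization for parametric data

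We begin with fixed real values of the parameters. For $I\subseteq S$ with $k=|I|\le n$, let $A_I$ and $b_I$ consist of the rows indexed by $I$. Call $I$ **independent** if the rows of $A_I$ are linearly independent; this includes $I=\emptyset$. With $E$ the unit matrix, consider the system

$$\begin{pmatrix}E+tH&A_I^{T}\\ A_I&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}-tc\\ b_I\end{pmatrix}.\tag{1}$$

Let $\Delta_I(t)=\sum_j\Delta_{I,j}t^j$ be its determinant, and let $N_I(t)=\sum_jN_{I,j}t^j$ be the vector of the numerators for $x_1,\dots,x_n$ in Cramer's rule. Then

$$\Delta_I(0)=(-1)^k\det(A_IA_I^{T}),\qquad \deg\Delta_I\le n-k.\tag{2}$$

The first formula follows by block elimination, and it shows that $\Delta_I(0)\ne0$ for independent $I$. For the second, note that in a non-zero term of the determinant the last $k$ rows occupy $k$ of the first $n$ columns. So at most $n-k$ factors come from $E+tH$.

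Put

$$x_{I,j}=N_{I,j}/\Delta_{I,j}\qquad(j\ge0).$$

The **test points** are the $x_{I,j}$ with $1\le|I|+j\le n$. Constraint $i$ is **active** at $z$ if $a_iz=b_i$.

**Lemma 3.1** *Suppose $z\in\Pi$ minimizes $f_t=\frac12|x|^2+tq$ among the points of $\Pi$ that have the same active constraints as $z$. Let $I$ be a maximal independent set of constraints active at $z$. Then $\Delta_I(t)\,z=N_I(t)$.*

**Proof.** If $A_Id=0$, then $a_id=0$ for every active $i$. So for small $|\varepsilon|$ the point $z+\varepsilon d$ lies in $\Pi$ and has the same active constraints as $z$. Hence the gradient $(E+tH)z+tc$ is orthogonal to $\ker A_I$, and thus equals $-A_I^{T}y$ for some $y$. Now $(z,y)$ solves (1), and Cramer's rule applies. $\square$

**Theorem 3.2 (Test points)** *Let $\Pi\ne\emptyset$.*

1. *$\Pi$ contains a test point. If $A\ne0$, it contains $x_{I,0}$ for some independent $I\ne\emptyset$.*
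2. *If $q$ is bounded below on $\Pi$, then some test point is a minimum point of $q$ on $\Pi$.*

**Proof.** 1. If $A=0$, then $\Pi=\mathbf R^n$. Otherwise the boundary of $\Pi$ is non-empty and closed. It consists of the points of $\Pi$ at which a constraint with $a_i\neq0$ is active. Apply the lemma with $t=0$ to a boundary point of least norm.

2. For $t=1,2,\dots$ the function $f_t$ tends to $\infty$ as $|x|\to\infty$ in $\Pi$, so it has a minimum point $z_t$ on $\Pi$. Thus

$$\tfrac12|z_t|^2+t\,q(z_t)\ \le\ \tfrac12|x|^2+t\,q(x)\qquad\text{for all }x\in\Pi.\tag{3}$$

Fixing one $x$ and using the lower bound on $q(z_t)$, we get $|z_t|=O(\sqrt t)$.

The lemma gives the same independent set $I$ for infinitely many $t$. Let $t\to\infty$ through these values, omitting the finitely many zeros of $\Delta_I$. Then

$$z_t=N_I(t)/\Delta_I(t).$$

Put $j=\deg\Delta_I$. No component of $N_I$ has degree greater than $j$, for otherwise $|z_t|$ would grow at least linearly. Hence $z_t\to x_{I,j}$. This limit lies in $\Pi$. Dividing (3) by $t$ and passing to the limit, we obtain $q(x_{I,j})\le q(x)$ for all $x\in\Pi$.

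By (2), $|I|+j\le n$. If $|I|+j=0$, the limit is the origin. It then equals the test point $x_{\emptyset,1}$, whose denominator vanishes. $\square$

We now let the parameters vary again. The algorithm just writes down the test points.

**Algorithm DETOPT**

**Input:** Parametric data $A,b,H,c,c_0$ of degree $\le D$.

**Output:** A list $L$ of at most $(s+1)^n$ triplets satisfying (i)–(iii) of Theorem 2.1.

**begin**
  $L:=()$;
  **for each** $I\subseteq S$ with $|I|\le n$ **do**
    compute $\Delta_I(t)$ and $N_I(t)$ over $\mathbf Q[\underline u]$;
    **for each** $j\ge0$ with $1\le|I|+j\le n$ **do**
      $T:=x_{I,j}$;
      append $(AT\ge b,\ T,\ q(T))$ to $L$
**end**

**Correctness.** Taking determinants and coefficients of $t^j$ commutes with substituting real values for $\underline u$. A system $C$ holds exactly when its point $T$ lies in $\Pi$. So (i) and (ii) follow from Theorem 3.2.

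**Length of the list.** Encode each pair $(I,j)$ by a word of length $n$ over $\{0,\dots,s\}$. If $I\ne\emptyset$, take a word of length $n-j$ whose set of letters is $I$, followed by $j$ zeros. If $I=\emptyset$, take $j\ge1$ zeros followed by $n-j$ ones. Different pairs get different words, so there are at most $(s+1)^n$ pairs.

**Degrees.** For $|I|<n$ the determinants have order at most $2n-1$. For $|I|=n$ we have $j=0$, and we write the test point as $\mathrm{adj}(A_I)b_I/\det A_I$. By (1) and (2) this has the same value, also when $A_I$ is singular. Thus $T=N/\Delta$ with $N$ and $\Delta$ of degree $\le(2n-1)D$. The other two entries of the triplet are

$$\frac{a_iN}{\Delta}\ge b_i\quad(i\in S),\qquad\quad \mathrm{val}=c_0+\frac{N^{T}HN+2\Delta\,c^{T}N}{2\Delta^2},$$

of degrees at most $2nD$ and $(4n-1)D$. In a weakly parametric problem, $\Delta$ is a rational number and $N$ is an affine function of $b$ with rational coefficients. This proves (iii). $\square$

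**Remarks**

(i) Part 2 of Theorem 3.2 contains the Frank–Wolfe theorem.

(ii) The coefficients may also be rational functions of $\underline u$, for values at which they are defined. Write each constraint, and $q$, over one denominator. Multiplying a row $(a_i,b_i)$ or $q$ by a non-zero number multiplies $N_{I,j}$ and $\Delta_{I,j}$ by the same non-zero factor. So the test points can be computed from the numerators alone. The general degree bounds persist if these numerators and denominators have degree $\le D$.

## 4 Linear optimization for weakly parametric data

Let $H=0$, and again fix the parameters at first. For independent $I$ the matrix in (1) is invertible and free of $t$. Hence

$$N_I(t)/\Delta_I(t)=x_{I,0}+t\,w_I,$$

where $w_I$ is the orthogonal projection of $-c$ onto $\ker A_I$. In particular, $w_I$ depends only on $A$ and $c$, and $c^{T}w_I=-|w_I|^2$.

**Theorem 4.1 (Linear optimization)** *Let $H=0$ and $\Pi\ne\emptyset$. Consider the condition*

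$$(*)\qquad w_I\ne0\ \text{ and }\ Aw_I\ge0\quad\text{for some independent }I.$$

*If $(*)$ holds, then $q$ is unbounded below on $\Pi$. Otherwise $q$ has a minimum point $x_{I,0}$ on $\Pi$ with $I$ independent, and one can take $I\ne\emptyset$ unless $A=0$.*

**Proof.** Under $(*)$, every ray from a point of $\Pi$ in direction $w_I$ stays in $\Pi$, and $q\to-\infty$ along it.

Suppose $(*)$ fails. Since $f_t$ differs from $\frac12|x+tc|^2$ by a constant, it has a minimum point $z_t$ on $\Pi$. By Lemma 3.1, $z_t=x_{I,0}+tw_I$ for one independent $I$ and infinitely many positive integers $t$. From $Az_t\ge b$ we get $Aw_I\ge0$, hence $w_I=0$. Dividing (3) by $t$ and letting $t\to\infty$ shows that $x_{I,0}$ is a minimum point. If $I=\emptyset$, then $c=-w_I=0$, so the point from part 1 of Theorem 3.2 is a minimum point as well. $\square$

**Proof of Theorem 2.1 (iv).** Now $A$ and $c$ are constant. If $A=0$, use the single point $T=0$. Otherwise use the points $T=x_{I,0}$ with $I$ independent and non-empty. Every such $I$ is the image of a map $\{1,\dots,n\}\to S$, so there are at most $s^n$ of them. Properties (i) and (ii) follow from Theorems 3.2 and 4.1. All degrees are at most $D$, because $q$ is linear.

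Finally, $(*)$ involves only rational numbers and can be checked once for all $\underline u$. If it holds, one replaces every val by $-\infty$ to obtain the output convention of LINOPT. $\square$

This completes the proof of Theorem 2.1.

## 5 Complexity and comparison with the elimination method

The output of DETOPT has at most $(s+1)^n(s+n+1)$ entries, which is the bound in [Weispfenning, Section 3]. The exact number of triplets is

$$\sum_{k=0}^{n}(n-k+1)\binom sk-1,$$

which is asymptotic to $s^n/n!$ for fixed $n$.

Over any commutative ring, a determinant can be computed with a number of ring operations polynomial in its order [Berkowitz]. We apply this in $\mathbf Q[\underline u][t]/(t^{n+1})$. It follows that DETOPT needs at most $(s+1)^{n+1}$ times a polynomial in $n$ operations in $\mathbf Q[\underline u]$. The sets $I$ are processed independently of each other.

Exponential length cannot be avoided, even for weakly parametric linear problems with polynomial values in the list. Weispfenning's example is $q=\sum x_i$ under the constraints $x_i\ge u_i$, $x_i\ge u_i'$. The minimum $\sum\max(u_i,u_i')$ agrees with $2^n$ different linear forms on non-empty open sets. The zero sets of finitely many non-zero polynomials cannot cover such a set. So each of these forms occurs as some val.

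**Remarks**

(i) The elimination steps in [Weispfenning, Theorems 2.1, 4.1, 5.1] correspond to $n=1$, with the other variables regarded as parameters. For constraints $\alpha_ix\ge\beta_i$ and $q=\epsilon x^2+\gamma x+\delta$, our test points are $\beta_i/\alpha_i$ and $-\gamma/2\epsilon$. By Theorem 3.2, on a non-empty interval $\Pi$ either one of them is a minimum point, or $q\to-\infty$ towards an infinite end. For $\epsilon\le0$ the ends of $\Pi$, finite or not, suffice by concavity. For $\epsilon=0$ the left end suffices if $\gamma\ge0$, and the right end if $\gamma\le0$.

(ii) For weakly parametric feasibility alone, with $s\ge2$ and infinite coordinates admitted, Weispfenning lowers $s^n$ to $(s/2)^n$. We do not simplify this refinement. It follows from the last sentence of (i) with $\gamma=0$. Substitute for one variable either all its lower bounds or all its upper bounds, whichever are fewer. If one of the two kinds is absent, delete the constraints containing the variable instead. This gives at most $s/2$ systems of at most $s$ constraints, and one repeats the step for each variable.

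(iii) Elimination keeps two advantages. It works directly over any ordered field, whereas we use compactness in $\mathbf R^n$. It can also discard infeasible branches early, and we make no claim that DETOPT is faster in practice.

## 6 Examples

**Example 1.** This example shows why several coefficients of each determinant are used. Let

$$q=\tfrac12u_1x_1^2+\tfrac12u_2x_2^2-u_3x_1-u_4x_2,$$

with only the trivial constraint $0\ge0$. Then

$$\Delta_\emptyset=1+(u_1+u_2)\,t+u_1u_2\,t^2,\qquad N_\emptyset=(u_3,u_4)\,t+(u_2u_3,\,u_1u_4)\,t^2.$$

For $u_1,u_2>0$ the minimum point is $x_{\emptyset,2}=(u_3/u_1,\,u_4/u_2)$. For $u_1>0$ and $u_2=u_4=0$ there is a whole line of minimum points. The degree of $\Delta_\emptyset$ drops, and the next test point $x_{\emptyset,1}=(u_3,u_4)/(u_1+u_2)$ lies on this line.

**Example 2.** The following problem is Example 6 of [Weispfenning]. Minimize $q=3x_1^2+3x_2^2-2x_1x_2$ subject to

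$$x_1\ge v,\qquad x_2\ge v,\qquad -x_1-x_2\ge-u.$$

For $I=\{1\}$, system (1) gives $x=\bigl(v,\ 2tv/(1+6t)\bigr)$, and the test points are $(v,0)$ and $(v,v/3)$. The set $\{2\}$ gives their mirror images, $\{3\}$ gives $(u/2,u/2)$, and $\emptyset$ gives the origin. The sets with two elements give the vertices $(v,v)$, $(v,u-v)$ and $(u-v,v)$.

For $0<2v<u$ the vertex $(v,v)$ is optimal, since $q$ is convex and has gradient $(4v,4v)$ there. The minimum is $4v^2$, while $D=1$. So the bound $2D$ in Theorem 2.1 (iii) cannot be replaced by $D$.
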